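\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bG}{\mathbf G}
\DeclareMathOperator{\SBM}{SBM}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\sep}{sep}

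\title{Robust Recovery with Belief Propagation Accuracy\\ in Every Sparse Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that in every sparse stochastic block model, a polynomial-time algorithm matches the accuracy of belief propagation under vanishing noise, even after an adversary has changed a small constant fraction of the edges. The community sizes and the connectivity matrix are arbitrary, and the expected degrees need not agree. The output is a list of boundedly many labelings, and it is a single labeling whenever belief propagation tells all the communities apart. A robust guarantee of this precision was previously known only for two symmetric communities. Any improvement, in any model, would beat belief propagation on uncorrupted graphs.

The proof refines a partition of the communities one step at a time. At each step, either belief propagation is already matched, or the posterior covariance on the limiting tree produces a new planted field. This field lies close to a set of small entropy, which lets us use held-out edges although the adversary has seen them.
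\end{abstract}

\section{Introduction}

In the stochastic block model, each vertex belongs to one of $r$ hidden communities, and edges appear independently with probabilities determined by the communities of their endpoints \cite{HLL}. When the expected degree is bounded, a positive fraction of the vertices must be misclassified. There are then two questions: when one can do better than guessing, and how well one can do.

Decelle, Krzakala, Moore and Zdeborov\'a \cite{DKMZ} predicted that for efficient algorithms both questions are answered by belief propagation (BP). For the first question this gives the Kesten--Stigum threshold, which is reached by the algorithms of \cite{Mas,MNS18,BLM,AS}. For the second, the optimal accuracy is known to be attained for two symmetric communities \cite{MNS16,YP}, and in further models under assumptions on the signal strength \cite{CS,GP}.

These algorithms rely on the exact distribution of the graph. It is natural to ask what remains when an adversary, who sees the graph and the communities, changes $\delta n$ edges. Weak recovery remains possible above the Kesten--Stigum threshold, by \cite{DdNS} for two communities and by \cite{MRW} for more general models. Nearly optimal error rates were obtained in the limit of large signal strength in \cite{LM}.

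Recent progress has come from the Bethe Hessian $H(t)=(t^2-1)I+D-tA$ of \cite{SKZ}. For models with a common expected degree $d$, Dong and McKenzie \cite{DM} showed that its outlier eigenvectors are approximated by local fields, that is, by weighted sums of the planted labels over a neighborhood. There is one such field for each planted eigenvalue $\mu$ with $\mu^2>d$. Hopkins, Hua, Mohanty, Rajaraman and Steurer \cite{HHMRS} independently obtained a local description of the non-backtracking eigenvector for two symmetric communities. By estimating it robustly and using it to initialize BP, they attained the optimal accuracy under corruption, in nearly linear time. This is the closest earlier result.

In this work, we treat all block models. The precise statement is Theorem~\ref{thm:main}.

\begin{thm}[Informal]
For every sparse block model and every $\varepsilon>0$, there are $\delta>0$ and a polynomial-time algorithm that tolerates $\delta n$ adversarial edge changes and lists boundedly many labelings, one of which comes within $\varepsilon$ of the accuracy of belief propagation. If belief propagation distinguishes all the communities, one labeling suffices.
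\end{thm}

There are three difficulties beyond two communities. First, BP can have several nontrivial fixed points, so there is no uniqueness theorem to identify the limit. Second, the outlier eigenvectors need not contain everything that can be learned. Take four equal communities $(a,b)\in\{\pm1\}^2$ with connectivity
\[
d\bigl(1+\lambda_1aa'+\lambda_2(1+aa')bb'\bigr),\qquad 0<\lambda_1<1.
\]
The Kesten--Stigum ratio of $b$ is $d\lambda_2^2$, but within a known value of $a$ it rises to $2d\lambda_2^2/(1+\lambda_1)$. Learning $a$ can therefore expose a direction for which the Bethe Hessian has no outlier. Third, the usual way to chain several estimation steps is to hold out edges for each of them. As explained in \cite{HHMRS}, an adversary destroys the independence on which this relies.

We address the first two difficulties with a dichotomy on the limiting tree. Suppose each vertex carries an independent noisy \emph{hint} about the class of its community in some partition of $[r]$. We form the posterior covariance $\Gamma(o,x)$ of the label functions that the partition does not see. If $\E\sum_x\|\Gamma(o,x)\|^2$ is finite, and local statistics do not already refine the partition, then the hints suffice to match BP. This extends the robust reconstruction theorem of Janson and Mossel \cite{JM} to nontrivial fixed points. If the sum is infinite, we follow the plan of \cite{DM}: we use $\Gamma$ as a system of weights, find an eigenfunction of its transfer operator, and obtain a field correlated with a new planted direction. Instability of the \emph{trivial} fixed point was turned into an algorithm in great generality in \cite{LMR}.

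For the third difficulty, the key point is that the new field can be approximated by $Wx$, where $x$ is a planted vector and $W$ is an observable matrix with $\|W\|_{\mathrm F}^2/n$ arbitrarily small. The image of a ball under such a matrix has small metric entropy. We search near this image with a semidefinite program. Whatever the adversary does, the result belongs to a family of $e^{\zeta n}$ possibilities, with $\zeta$ as small as we like. Held-out edges behave typically for the whole family at once, so they can turn the result into new hints. Controlling adaptivity by counting possible outputs is a principle from adaptive data analysis \cite{Dwork}, and the robustness of semidefinite programs with bounded entries is familiar from \cite{GV,HHMRS}.

\section{Main Results}

\subsection{The corrupted block model}

Fix $r\ge2$, a symmetric nonnegative $r\times r$ matrix $P$, and a probability vector $\pi$ with positive entries. Let $\sigma:[n]\to[r]$ satisfy $|\sigma^{-1}(i)|=\pi_in$. In $G_n\sim\SBM_n(P,\pi)$, each pair $uv$ is an edge independently with probability $P_{\sigma_u\sigma_v}/n$. Algorithms may depend on $(P,\pi)$ but not on $\sigma$.

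Set $Q_{ij}:=P_{ij}\pi_j$ and $d_i:=\sum_jQ_{ij}$. The matrix $Q$ is self-adjoint on $L^2(\pi)$, whose inner product we denote by $\langle\cdot,\cdot\rangle_\pi$. A \emph{$\delta$-corruption} of a graph on $[n]$ is obtained by adding or deleting at most $\delta n$ edges. The accuracy of a labeling is
\[
\acc(\widehat\sigma):=\frac1n\#\{u:\widehat\sigma_u=\sigma_u\}.
\]

\subsection{The belief propagation accuracy}

The local limit of $G_n$ is a tree $T$ whose root $o$ has label $\sigma_o\sim\pi$, and in which a vertex of label $i$ has $\Poi(Q_{ij})$ children of label $j$. Reveal each label independently with probability $\rho$. On this tree BP computes the posterior of the root. As in \cite{KMS}, we break the symmetry between communities by sending $\rho$ to zero after the depth has been sent to infinity.

\begin{dfn}
The \emph{BP accuracy} and the \emph{BP accuracy under vanishing noise} are
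\[
\alpha(P):=\lim_{\rho\downarrow0}\E\max_i\PP(\sigma_o=i\mid T,\text{ revealed labels}),
\qquad
\alpha_*(P):=\lim_{\gamma\downarrow0}\alpha(P_\gamma),
\]
where $P_\gamma:=(1-\gamma)P+\gamma\one\one^{\mathsf T}$.
\end{dfn}

The observations for $P_\gamma$ can be simulated from those for $P$: discard each child with probability $\gamma$, and attach to each retained vertex $\Poi(\gamma)$ independent $P_\gamma$-trees. Since $(P_\gamma)_{\gamma'}=P_{\gamma+\gamma'-\gamma\gamma'}$, the function $\gamma\mapsto\alpha(P_\gamma)$ is nonincreasing. Thus $\alpha_*$ exists, and on every segment ending at $\one\one^{\mathsf T}$ it equals $\alpha$ at all but countably many points. It is the natural benchmark here, because the adversary can always apply this noise.

\begin{dfn}
Let $\nu_i^\rho(P)$ be the law of the tree and its revealed labels given $\sigma_o=i$. The model is \emph{separable} if, for some $\gamma>0$ and hence for all smaller ones,
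\[
\lim_{\rho\downarrow0}\TV\bigl(\nu_i^\rho(P_\gamma),\nu_j^\rho(P_\gamma)\bigr)>0\qquad\text{for all }i\ne j.
\]
\end{dfn}

Models with distinct degrees $d_i$ are separable. So are models with common degree $d$ in which the eigenfunctions $Q\varphi=\mu\varphi$ with $\mu^2>d$ separate the points of $[r]$. Indeed, this condition persists for small $\gamma$. The sum of $\varphi(\sigma_x)/(\rho\mu^k)$ over the revealed vertices of depth $k$ has conditional mean $\varphi(\sigma_o)$, and its variance has a finite limit as $k\to\infty$ that does not depend on $\rho$ \cite{KS}. In particular, every symmetric model above the Kesten--Stigum threshold is separable, including planted coloring.

\subsection{Our result}

\begin{thm}[Robust recovery]\label{thm:main}
Fix $(P,\pi)$ and $\varepsilon>0$. There are $\delta>0$, $K<\infty$ and a randomized polynomial-time algorithm such that, with probability $1-o(1)$, the following hold for every $\delta$-corruption $G'$ of $G_n\sim\SBM_n(P,\pi)$.
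\begin{enumerate}
\item On input $G'$, the algorithm returns at most $K$ labelings, one of which satisfies
\[
\acc(\widehat\sigma)\ge\alpha_*(P)-\varepsilon.
\]
\item If the model is separable, the algorithm selects a single labeling that satisfies this bound after a permutation of the labels.
\end{enumerate}
\end{thm}

The proof does not give an explicit value of $\delta$, and we do not attempt the nearly linear running time of \cite{HHMRS}.

\begin{remark}[Sharpness]
The models $\SBM_n(P,\pi)$ and $\SBM_n(P_\gamma,\pi)$ can be coupled to differ in $O(\gamma n)$ edges with high probability. An algorithm that tolerates $\delta n$ corruptions with accuracy $\alpha_*(P)+\varepsilon$ therefore has accuracy at least $\alpha(P_\gamma)+\varepsilon$ on the uncorrupted model $P_\gamma$, for all small $\gamma$. If BP is optimal among efficient algorithms, as conjectured, then Theorem~\ref{thm:main} is optimal for every $(P,\pi)$.
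\end{remark}

\begin{remark}[Vertex corruptions]
The same accuracy is attained, with probability $1-o(1)$, against an adversary who rewrites all edges at a set $S$ of $\delta'n$ vertices. The reduction is due to \cite{DdHS}. Put $\Delta=\delta'^{-1/2}$. While some vertex has degree above $\Delta$, isolate it and a uniformly random neighbor. Unless the vertex is in $S$ or had original degree above $\Delta/2$, the neighbor is in $S$ with probability at least $1/2$. Hence the fraction of vertices that we isolate tends to zero with $\delta'$. At most $\sqrt{\delta'}\,n$ edges remain at $S$, and the original degrees are uniformly integrable. The result is therefore a $\delta$-corruption once $\delta'$ is small.
\end{remark}

In some models optimality is unconditional. Consider the symmetric model, with $\pi$ uniform, $P_{ii}=a$ and $P_{ij}=b$ for $i\neq j$. Put $d=(a+(r-1)b)/r$ and $\lambda=(a-b)/(rd)$. Let $\beta$ be the limit, as $k\to\infty$, of the best probability of guessing $\sigma_o$ from the tree and all labels at depth $k$. No estimator, efficient or not, has limiting accuracy above $\beta$ on the uncorrupted graph \cite{MNS16,GP}.

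\begin{cor}\label{cor:symmetric}
Let $C$ be the absolute constant of \cite[Theorem~1]{GP}. In the symmetric model with
\[
d\lambda^2>1+C\max\{\lambda,1/r\}\log r,
\]
the algorithm of Theorem~\ref{thm:main} returns a single labeling of accuracy at least $\beta-\varepsilon$, up to a permutation of the labels. The same holds if $r=2$, $|\lambda|<1$ and $d\lambda^2>1$.
\end{cor}

The proof of Theorem~\ref{thm:main} has a part on the tree and a part on the graph. Section~\ref{sec:hints} defines the hints and weights, and Propositions~\ref{prop:terminal} and~\ref{prop:field} prove the two sides of the dichotomy. Section~\ref{sec:finite} collects the estimates for held-out edges. Proposition~\ref{prop:round} uses them to refine the hints on a corrupted graph, and Section~\ref{sec:recovery} iterates this step.

Until the proof of Corollary~\ref{cor:symmetric}, fix $\gamma\in(0,1)$ with $\alpha(P_\gamma)\ge\alpha_*(P)-\varepsilon/4$. In the separable case, take it small enough to witness separability. \emph{We write $P$ for $P_\gamma$ from now on}, so all entries of $P$ are positive. Set $\eta:=\gamma/(4r(1-\gamma))$.

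\section{Hints and covariance weights}\label{sec:hints}

We begin with the side information that the algorithm will manufacture. Write $\E_i$ and $\E_p$ for expectations on the tree when the root has label $i$ or has law $p$. The default law is $\pi$. The depth of $x$ is $|x|$.

\begin{dfn}
A \emph{hint system} is a list $\cB=((I_1,h_1),\dots,(I_k,h_k))$, possibly empty, with $I_l\subseteq[r]$ and $0<h_l\le1/2$. The \emph{hint} of a vertex of label $i$ consists of $k$ independent signs with means $h_l\one_{I_l}(i)$. Given the labels, hints of different vertices are independent. We write $O$ for the unlabeled tree together with all its hints.
\end{dfn}

The sets $I_l$ generate a partition of $[r]$ into \emph{classes}, and we write $i\sim j$ for labels in the same class. Let $\cF\subseteq L^2(\pi)$ be the space of functions that are constant on classes. The likelihoods of the possible hints are the functions $\prod_l(1\pm h_l\one_{I_l})/2$, so they are positive and span $\cF$.

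Call $\cB$ \emph{equitable} if $Q\cF\subseteq\cF$. In this case $i\mapsto d_i$ belongs to $\cF$, and $Q$ preserves $\cF^\perp$. We define the \emph{hidden space} by $\cH:=Q\cF^\perp$. It is spanned by eigenfunctions of $Q$ with nonzero eigenvalues.

\begin{lemma}\label{lem:equitable}
If $\cB$ is equitable, the law of the tree marked with all classes and hints, given $\sigma_o=i$, depends only on the class of $i$.
\end{lemma}
\begin{proof}
The numbers of children in the classes $C$ are independent Poisson variables with means $(Q\one_C)(i)$, and $Q\one_C\in\cF$. The claim follows by induction on the depth.
\end{proof}

\begin{dfn}
For equitable $\cB$, choose an orthonormal basis $(\varphi_a)$ of $\cH$ and set
\[
\Gamma(o,x):=\bigl(\E[\varphi_a(\sigma_o)\varphi_b(\sigma_x)\mid O]\bigr)_{a,b},
\qquad
\chi_R:=\E\sum_{|x|=R}\|\Gamma(o,x)\|_{\mathrm F}^2.
\]
A hint system is \emph{terminal} if it is equitable and $\sum_R\chi_R<\infty$.
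\end{dfn}

If all classes are singletons, then $\cH=0$ and $\cB$ is terminal. If there is a common degree $d$ and $\cB$ is empty, then in an eigenbasis $\Gamma(o,x)$ is diagonal with entries $(\mu_a/d)^{|x|}$. In that case $\cB$ is terminal exactly when the model is strictly below the Kesten--Stigum threshold.

\section{Terminal systems}

The goal of this section is to show that terminal hints are worth at least as much as a vanishing fraction of exact labels.

\begin{prop}\label{prop:terminal}
If $\cB$ is terminal, then
\[
\E\max_i\PP(\sigma_o=i\mid O)\ge\alpha(P).
\]
Moreover, $\TV(\nu_i^\rho(P),\nu_j^\rho(P))\to0$ as $\rho\downarrow0$ whenever $i\sim j$.
\end{prop}

\subsection{Comparing experiments}

An \emph{experiment} $Z$ is a random observation of a label $\sigma_o$. For a prior $p$ and a function $f:[r]\to\RR$, let
\[
e_p(f\mid Z):=\E_p\Var_p(f(\sigma_o)\mid Z).
\]
Write $Z\preceq Z'$ if $e_p(f\mid Z)\ge e_p(f\mid Z')$ for all $p$ and $f$. This is a quadratic form of the less-noisy order; compare \cite{MP}. It holds whenever $Z$ can be simulated from $Z'$.

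\begin{lemma}\label{lem:substitute}
Suppose an experiment on $\sigma_o$ consists of some data $U$ and an experiment $Z$ on $\sigma_x$, where $Z$ is independent of $(U,\sigma_o)$ given $\sigma_x$. Replacing $Z$ by $Z'\succeq Z$ gives an experiment on $\sigma_o$ that is at least as large in the order $\preceq$.
\end{lemma}
\begin{proof}
Condition on $U$, and set $\tilde f(\sigma_x):=\E_p[f(\sigma_o)\mid U,\sigma_x]$. The error for $f$ is the error for $\tilde f$ plus a term that does not involve $Z$. Apply $Z\preceq Z'$ to $\tilde f$, with the conditional law of $\sigma_x$ as the prior.
\end{proof}

It is convenient to replace revealed labels by noisy observations. Put $D:=2d_{\max}$. A \emph{probe} of a vertex of label $i$ returns $j\in[r]$ with probability $Q_{ij}/D$, and returns $0$ otherwise. All these probabilities are positive. For equitable $\cB$ they belong to $\cF+\cH$ as functions of $i$.

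\begin{lemma}\label{lem:probe}
Consider the tree with each hint shown independently, with a probability depending on its depth. The experiment that also reveals each label at depth $k\ge1$ with probability $s_k$ can be simulated from the one that instead gives $\Poi(Ds_k)$ independent probes to each vertex at depth $k-1$.
\end{lemma}
\begin{proof}
Work downward from the root. At a retained vertex of depth $k-1$, discard the subtree of each child with probability $s_k$. For each probe with outcome $j\ne0$, attach a revealed child of label $j$, and generate its hint and its observed subtree from scratch. Given the label $i$ of the vertex, its unrevealed and revealed children of label $j$ are independent Poisson variables with means $(1-s_k)Q_{ij}$ and $s_kQ_{ij}$, as required.
\end{proof}

\subsection{One block of the recursion}

Let $O_{t,\rho}$ be the tree with each hint shown with probability $t$ and each label revealed with probability $\rho$. Fix $0<t<t'<1$. Let $Z_s$ consist of $O_{t',0}$ together with the root label, revealed with probability $s$.

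For an experiment $Z$, define $\Phi(Z)$ as follows. We observe the tree to depth $R+1$. At depths at most $R$, hints are shown with probability $t$ and labels are revealed with probability $\rho$. At each vertex of depth $R+1$ we perform an independent copy of $Z$. Applying Lemma~\ref{lem:substitute} to one such vertex at a time shows that $\Phi$ is monotone for $\preceq$.

\begin{lemma}\label{lem:block}
If $\cB$ is terminal, there is $R\ge1$ such that $\Phi(Z_s)\preceq Z_s$ for all sufficiently small $s>0$ and all $\rho\le s^2$.
\end{lemma}
\begin{proof}
Fix $p$ and $f$ with $\E_pf=0$. Let $\bar f$ be the conditional mean of $f$ given the class, under $p$, and put
\[
g:=f-\bar f,\qquad a:=\E_p|\bar f|,\qquad V:=\E_pf^2.
\]
Constants below may depend on the model, $\cB$, $t$ and $t'$, but not on $p,f,s,\rho$. They depend on $R$ only where indicated. Let $O^-$ be the tree with hints shown with probability $t$ at the root and $t'$ elsewhere. We compare both experiments with $O^-$.

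\emph{The gain from $Z_s$.}
Under every root label, the probability that the root is childless and shows no hint in $O^-$ is bounded below. Hence $e_p(f\mid O^-)\ge cV$, and revealing the root with probability $s$ lowers the error by at least $csV$.

With probability bounded below, the root is childless and its hint is shown in $O_{t',0}$ but not in $O^-$. Before this hint is read, the posterior is $\tilde p_i\propto p_ie^{-d_i}$. If $\ell_z$ is the likelihood of the hint $z$, reading it lowers the conditional error by
\[
\sum_z\frac{\Cov_{\tilde p}(f,\ell_z)^2}{\E_{\tilde p}\ell_z}
\ge c\Bigl(\sum_{\text{classes }C}|\Cov_{\tilde p}(f,\one_C)|\Bigr)^2
=c\bigl(\E_{\tilde p}|\bar f-\E_{\tilde p}\bar f|\bigr)^2\ge c'a^2.
\]
Here we used that the $\ell_z$ span $\cF$, that $\tilde p/p$ is constant on classes and bounded below, and that $\E_p|\bar f-y|\ge a/2$ for every real $y$. Together,
\begin{equation}\label{eq:gain}
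e_p(f\mid O^-)-e_p(f\mid Z_s)\ge c(a^2+sV).
\end{equation}

\emph{Reduction to probes.}
In $\Phi(Z_s)$, the possible revelation of the root lowers the error by at most $\rho V$. By Lemma~\ref{lem:probe}, the rest can be simulated from $O^-$ together with $\Poi(Ds)$ probes at each vertex of depth $R$ and $\Poi(D\rho)$ probes at each vertex of smaller depth. Put
\[
\mathcal G(f):=\E_p\bigl(\E_p[f\mid O^-,\text{probes}]-\E_p[f\mid O^-]\bigr)^2.
\]
Then
\begin{equation}\label{eq:split}
e_p(f\mid O^-)-e_p(f\mid\Phi(Z_s))\le s^2V+2\mathcal G(\bar f)+2\mathcal G(g).
\end{equation}

Given $\sigma_o=i$, the observed subtrees of the children $v$ form a Poisson process. The likelihood of $i$ is therefore proportional to
\begin{equation}\label{eq:likelihood}
e^{-d_i}\,\ell(i)\prod_vL_v(i),\qquad
L_v(i):=\E_\pi[P_{i\sigma_v}\mid\text{observations in the subtree of }v].
\end{equation}
Here $\ell$ is the likelihood of the hint and probes at the root, and $L_v$ is computed with $v$ as a root with prior $\pi$. Let $k$ be the number of children and probes of the root. Each $L_v(i)$ lies between the smallest and largest entries of $P$. Thus the posterior of $i$ is at most $C^{1+k}p_i$.

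\emph{The class component.}
Both conditional means of $\bar f$ are at most $C^{1+k}a$ in absolute value, and they coincide if there are no probes. Under each root label, a probe is present with probability at most $C_Rs$, and $k$ has bounded exponential moments of every order. By Cauchy--Schwarz,
\begin{equation}\label{eq:coarse}
\mathcal G(\bar f)\le C_R\sqrt s\,a^2.
\end{equation}

\emph{The hidden component.}
Lemma~\ref{lem:equitable} gives $\E_p[g\mid O^-]=0$. The event that there are two probes, or a probe at depth less than $R$, has probability at most $C_Rs^2$ under each root label. By Jensen's inequality it contributes at most $C_Rs^2V$ to $\mathcal G(g)$. Writing $N_x$ for one probe at $x$ and applying Jensen's inequality again,
\[
\mathcal G(g)\le C_Rs^2V+Ds\,\E_p\sum_{|x|=R}\E_p[g\mid O,N_x]^2.
\]
Let $v$ be the child of the root whose subtree contains $x$, and let $O_v$ be that subtree with its hints. Apply \eqref{eq:likelihood} to $(O,N_x)$. By Lemma~\ref{lem:equitable} and $Q\cF\subseteq\cF$, every factor other than $L_v$ belongs to $\cF$. Since $\sum_{i\in C}p_ig(i)=0$ for each class $C$,
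\[
|\E_p[g\mid O,N_x]|\le C^{1+k}\sqrt V\max_{i\sim j}|L_v(i)-L_v(j)|.
\]
For $i\sim j$, the function $\varphi:=P_{i\cdot}-P_{j\cdot}=Q(\one_i/\pi_i-\one_j/\pi_j)$ belongs to $\cH$. If $q\in\cF+\cH$ is the likelihood of the observed probe, then
\[
L_v(i)-L_v(j)=\frac{\E_\pi[\varphi(\sigma_v)q(\sigma_x)\mid O_v]}{\E_\pi[q(\sigma_x)\mid O_v]}.
\]
The denominator is bounded below. The component of $q$ in $\cF$ contributes nothing to the numerator, by Lemma~\ref{lem:equitable}. So the difference is at most $C\|\Gamma(v,x)\|_{\mathrm F}$ in absolute value, with $\Gamma$ computed in $O_v$.

The intensity of the Poisson process of subtrees is at most $\max_{ij}P_{ij}$ times the law of $O$. Summing over $v$ with the Mecke formula gives
\begin{equation}\label{eq:hidden}
\mathcal G(g)\le(C_Rs^2+Cs\chi_{R-1})V.
\end{equation}
Since $\chi_R\to0$, we can take $R$ large and then $s$ small so that \eqref{eq:split}, \eqref{eq:coarse} and \eqref{eq:hidden} give an upper bound no larger than the lower bound in \eqref{eq:gain}.
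\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:terminal}]
Iterating $\Phi$ from the empty experiment produces the finite truncations of $O_{t,\rho}$. By Lemma~\ref{lem:block}, monotonicity and martingale convergence, $O_{t,\rho}\preceq Z_s$ for small $s$ and $\rho\le s^2$. With $e(t,\rho):=\sum_ie_\pi(\one_i\mid O_{t,\rho})$, this gives $e(t,\rho)\ge(1-s)e(t',0)$. Hence
\[
e(t,0)\ge\lim_{\rho\downarrow0}e(t,\rho)\ge e(t',0)\qquad\text{for all }0<t<t'<1.
\]
Choose $t$ to be a continuity point of the monotone function $e(\cdot,0)$. Then $e(t,0)-e(t,\rho)\to0$. This difference is the squared $L^2$ distance between the posteriors given $O_{t,\rho}$ and given $O_{t,0}$.

The optimal accuracy given $O_{t,\rho}$ is at least $\alpha(P)$ for all $\rho>0$. The same therefore holds for $O_{t,0}$, and hence for $O$. Finally, for an experiment with posterior $q$, the total variation distance between its laws under $i$ and $j$ is $\frac12\E|q_i/\pi_i-q_j/\pi_j|$. If $i\sim j$, this vanishes for $O_{t,0}$ by Lemma~\ref{lem:equitable}. It thus tends to zero for $O_{t,\rho}$, and discarding the hints can only decrease it.
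\end{proof}

\section{The transfer operator}

We now turn to equitable systems that are not terminal. To iterate the weights $\Gamma$ we need independent subtrees, and a few additional edges provide them.

Call the edges of $T$ \emph{blue}. In the \emph{base tree}, a vertex of label $i$ has children of label $j$ of three kinds: $\Poi(Q_{ij})$ joined by blue edges, $\Poi(\eta Q_{ij})$ joined by outgoing red arcs, and $\Poi(\eta Q_{ij})$ joined by incoming red arcs. All vertices carry hints. Write
\[
(A_0F)(u):=\sum_{u\to v\text{ red}}F(v),\qquad X_f(u):=f(\sigma_u).
\]

A \emph{finite kernel} is a rule $W(u,x)$ with the following property for some $L$ and $M$. The row $W(u,\cdot)$ is supported on the ball $B_L(u)$, is determined by the edges, arcs and hints of this ball, and vanishes unless the ball is a tree with at most $M$ vertices. It does not use the labels.

\begin{prop}\label{prop:field}
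Let $\cB$ be equitable and not terminal. There are unit vectors $\psi,\varphi\in\cH$ with $Q\varphi=\mu\varphi$ and $\mu\ne0$, a square-integrable random variable $Y$ on the base tree, and finite kernels $W_k$ such that
\[
\E[Y\mid\sigma_o]=\varphi(\sigma_o),\qquad
(W_kX_\psi)(o)\to Y\ \text{ in }L^2,\qquad
\E\sum_xW_k(o,x)^2\to0.
\]
\end{prop}
\begin{proof}
\emph{The weights.}
Choose $a,b$ with $\E\sum_x\Gamma(o,x)_{ab}^2=\infty$. For $x$ in the blue ball of radius $L$ around $o$, let $w_L(o,x)$ be the conditional mean of $\varphi_a(\sigma_o)\varphi_b(\sigma_x)$ given this ball and its hints. By martingale convergence and Fatou's lemma,
\[
s_L^2:=\E\sum_xw_L(o,x)^2\longrightarrow\infty.
\]
Define $U(u,x):=w_L(u,x)/s_L$ by applying the same rule at every vertex $u$. Its \emph{transfer operator} on $L^2(\pi)$ is
\[
(\cL f)(i):=\E_i\sum_xU(o,x)f(\sigma_x).
\]
We have $\E\sum_xU(o,x)^2=1$ and $\langle\varphi_a,\cL\varphi_b\rangle_\pi=s_L$. The marked blue tree is a local limit of finite graphs, so it obeys the mass transport principle \cite{AL}. Consequently $\E\sum_xU(x,o)^2=1$, and the transfer operator of $U^{\mathsf T}$ is $\cL^*$. By Lemma~\ref{lem:equitable}, both $\cL$ and $\cL^*$ preserve $\cF$, and hence both preserve $\cF^\perp$.

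\emph{An eigenfunction.}
Let $\tau$ be the largest singular value of $Q\cL Q$ on $\cF^\perp$. Since $\varphi_a,\varphi_b\in Q\cF^\perp$, we have $\tau\to\infty$ as $L\to\infty$. Choose unit vectors $f,g\in\cF^\perp$ with $Q\cL Qg=\tau f$ and $Q\cL^*Qf=\tau g$. Then $Qf\ne0$, and $\psi:=Qf/\|Qf\|_\pi\in\cH$ satisfies
\[
\eta^4Q^2\cL Q^2\cL^*\psi=\lambda\psi,\qquad\lambda:=\eta^4\tau^2.
\]
Fix $L$ so that $\lambda>C_0:=(\eta d_{\max})^2/\pi_{\min}$.

\emph{The field.}
Put $\mathcal K:=A_0^2UA_0^2U^{\mathsf T}$. If $\mathcal K^k(o,x)\ne0$, the path from $o$ to $x$ contains exactly $4k$ red arcs, all directed away from $o$. This path determines all intermediate indices in the matrix product. Each factor $U$ or $U^{\mathsf T}$ is evaluated in a blue cluster entered by a red arc. Given the label at which it is entered, that cluster is an independent copy of $T$. It follows that
\[
\E_i(\mathcal KX_\psi)(o)=\lambda\psi(i),\qquad
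\E_i\sum_x\mathcal K^k(o,x)^2\le C_0^{2k}.
\]
Set $Y_k:=\lambda^{-k}(\mathcal K^kX_\psi)(o)$, so that
\[
Y_{k+1}-Y_k=\lambda^{-k}\sum_x\mathcal K^k(o,x)\bigl(\lambda^{-1}(\mathcal KX_\psi)(x)-\psi(\sigma_x)\bigr).
\]
Condition on the labeled and hinted part of the tree reached with at most $4k$ red arcs. The brackets are then independent and centered. Their variances are bounded, because $U$ is bounded and the sizes of balls have all moments. Thus $Y_k$ is a martingale with
\[
\E(Y_{k+1}-Y_k)^2\le C(C_0/\lambda)^{2k}.
\]
It converges in $L^2$ to a limit with conditional mean $\psi(\sigma_o)$.

Choose a polynomial $q$ such that $\varphi:=q(Q)\psi$ is a unit eigenfunction of $Q$. Its eigenvalue is nonzero because $\psi\in\cH$. Now use the kernels $q(A_0/\eta)\lambda^{-k}\mathcal K^k$. Each power of $A_0$ sums conditionally independent copies of the preceding construction, and the number of copies has all moments. These kernels therefore have the three stated properties.

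Finally, set the row at $u$ to zero if the ball that determines it is not a tree with at most $M_k$ vertices. For $M_k$ growing fast enough, dominated convergence preserves both limits.
\end{proof}

\section{Finite convergence}\label{sec:finite}

\subsection{Splitting the graph}

The algorithm first adds each pair as an edge with probability $\gamma/((1-\gamma)n)$. It colors each edge blue with probability $1-\gamma$. Otherwise it orients the edge at random and assigns it to one of $2r$ directed graphs, chosen uniformly. We attach these random choices to pairs of vertices, so they are the same for all corruptions of $G_n$.

On the uncorrupted input, the pieces can be coupled with the following independent objects so that the expected number of discrepancies is $O(1)$:
\begin{itemize}
\item a blue graph with law $\SBM_n(P,\pi)$;
\item matrices $A_0,\dots,A_{2r-1}$ with independent $\Poi(\eta P_{\sigma_u\sigma_v}/n)$ entries.
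\end{itemize}
Indeed, each pair contributes $O(n^{-2})$ and each diagonal entry contributes $O(n^{-1})$. We charge the discrepancies to the adversary. It is thus enough to treat these independent pieces, each subject to an arbitrary $\delta$-corruption.

The blue graph and the red arcs $A_0$ form the \emph{base graph} $\bG$. The other $2r-1$ matrices are \emph{reserve matrices}. The symbols $\bG$ and $A$ always denote uncorrupted objects, and $\bG'$ and $A'$ denote corruptions.

\subsection{Typical hints}

A \emph{hint vector} $\xi$ for $\cB$ assigns a possible hint to each vertex of $[n]$. We call $\xi$ \emph{$\zeta$-typical} if, for $L=\lceil1/\zeta\rceil$, the empirical law of the balls $B_L(\bG,u)$ marked by $\sigma$ and $\xi$ is within $\zeta$ in total variation of the corresponding law on the base tree.

By local convergence in probability (see, for example, \cite[Propositions~35--36]{BLM}), the empty hint vector is $o(1)$-typical with probability $1-o(1)$. We condition on such a base graph from now on, and all statements are for sufficiently large $n$.

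\begin{lemma}\label{lem:local}
\begin{enumerate}
\item For all $L$ and $\theta>0$ there is $\delta>0$ such that any set of at most $2\delta n$ vertices meets at most $\theta n$ of the balls $B_L(\bG,u)$. In particular, a $\delta$-corruption changes at most $\theta n$ of these balls.
\item Let $\cB'$ be obtained by appending $(I,h)$ to $\cB$. For every $\zeta'>0$ there is $\kappa>0$ with the following property. Suppose $\xi$ is $\kappa$-typical for $\cB$, and $\xi'_u$ are independent signs with $|\E\xi_u'-h\one_I(\sigma_u)|\le\kappa$. With probability at least $1-e^{-\kappa n}$, every hint vector that differs from $(\xi,\xi')$ at no more than $\kappa n$ vertices is $\zeta'$-typical for $\cB'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $u$ good if $B_{2L}(\bG,u)$ is a tree with at most $M$ vertices. For large $M$, at most $\theta n/2$ vertices are not good. A vertex $v$ lies in $B_L(\bG,u)$ for at most $M$ good vertices $u$, since any one of them satisfies $B_L(\bG,v)\subseteq B_{2L}(\bG,u)$. This proves (1).

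For (2), take $L=\lceil1/\zeta'\rceil$ and $\theta=\zeta'/10$. The marked balls around good vertices have boundedly many types. Their expected frequencies differ from the tree law by $O(\kappa M)+\theta$ in total. Changing one hint changes each frequency by at most $M/n$. McDiarmid's inequality gives the claim for small $\kappa$.
\end{proof}

\subsection{Reserve matrices}

On $\RR^n$ we use the normalized inner product $\langle y,z\rangle:=\frac1n\sum_uy_uz_u$ and its norm $\|y\|$. Frobenius norms are not normalized. Let $m_y(i)$ be the average of $y$ over community $i$, so that $\|m_y\|_\pi\le\|y\|$.

For a directed multigraph $A$, let $A^\Delta$ be obtained by deleting all arcs whose tail has out-degree above $\Delta$ or whose head has in-degree above $\Delta$. Its operator norm is at most $\Delta$. The next lemma says that on a family of small entropy, a corrupted reserve matrix acts like its expectation.

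\begin{lemma}\label{lem:reserve}
For every $\epsilon>0$ there is $\Delta$ such that, for every $b$, some $\kappa>0$ has the following property. Let $\cY\subseteq[-b,b]^n$ be a fixed family with $|\cY|\le e^{\kappa n}$, and let $A$ be a reserve matrix. With probability at least $1-e^{-\kappa n}$, every $\kappa$-corruption $A'$ and all $y,z\in\cY$ satisfy
\[
\bigl|\eta^{-1}\langle z,(A')^\Delta y\rangle-\langle m_z,Qm_y\rangle_\pi\bigr|\le\epsilon(1+\|y\|\|z\|).
\]
\end{lemma}
\begin{proof}
By the Mecke formula, $\E A^\Delta_{uv}$ equals $\eta P_{\sigma_u\sigma_v}/n$ times a factor between $1-2\PP(\Poi(\eta d_{\max})\ge\Delta)$ and $1$. For large $\Delta$, the mean of $\eta^{-1}\langle z,A^\Delta y\rangle$ is therefore within $\epsilon\|y\|\|z\|$ of $\langle m_z,Qm_y\rangle_\pi$.

Adding or deleting one arc changes $\langle z,A^\Delta y\rangle$ by at most $(2\Delta+1)b^2/n$. The number of arcs is Poisson with mean of order $n$, and given this number the arcs are independent. Poisson tails and McDiarmid's inequality show that a deviation of $\eta\epsilon/2$ from the mean has probability at most $e^{-cn}$, with $c$ independent of $y$ and $z$. Take a union bound with $\kappa\le c/3$. The corruption contributes at most $(2\Delta+1)b^2\kappa$, which is below $\eta\epsilon/2$ for small $\kappa$.
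\end{proof}

\section{Refining the hints}

We measure the new information in a vector $y\in\RR^n$ by the seminorm
\[
\sep(y):=\operatorname{dist}_{L^2(\pi)}(Qm_y,\cF).
\]
It is bounded by a constant times $\frac1n\sum_u|y_u|$. We first find a vertex set with positive separation, and then convert it into a new hint.

\subsection{A separating set}

It is essential in the next statement that $c$ does not depend on $\omega$.

\begin{prop}\label{prop:set}
Let $\cB$ be a hint system that is not terminal. There is $c>0$ such that for every $\omega>0$ there are $\zeta,\delta>0$ and a polynomial-time procedure as follows. It takes a hint vector and $\delta$-corruptions of $\bG$ and of one reserve matrix, and it returns boundedly many subsets of $[n]$. For every fixed family $\Xi$ of at most $e^{\zeta n}$ hint vectors:
\begin{enumerate}
\item There is a family $\cS$ of at most $e^{\omega n}$ sets, determined by $\bG$ and $\Xi$, that contains every set returned for any $\xi\in\Xi$ and any corruptions.
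\item With probability $1-o(1)$, uniformly in $\Xi$, for every $\zeta$-typical $\xi\in\Xi$ and all corruptions, some returned set $S$ has $\sep(\one_S)\ge c$.
\end{enumerate}
\end{prop}
\begin{proof}
If $\cB$ is not equitable, then $Q\ell_z\notin\cF$ for the likelihood $\ell_z$ of some hint $z$. Return $S=\{u:\xi_u=z\}$. For typical $\xi$ we have $m_{\one_S}=\ell_z+O(\zeta)$, and both claims follow.

Now suppose that $\cB$ is equitable, and take $\psi,\varphi,\mu,Y$ from Proposition~\ref{prop:field}. Let $(f_a)$ be an orthonormal basis of $\cF$. Since the hint likelihoods span $\cF$, each $f_a(\sigma_u)$ is the conditional mean of a function of the hint at $u$. Applying this function to $\xi$ gives a vector $F_a\in\RR^n$ with bounded entries, and $m_{F_a}=f_a+O(\zeta)$ if $\xi$ is typical. Let $\mu_0$ be the smallest absolute value of a nonzero eigenvalue of $Q$. Put
\[
C_1:=\E Y^2+1,\qquad\epsilon_0:=\frac{|\mu|}{10(1+C_1)}.
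\]
We write $[y]_b$ for $y$ with its entries clipped to $[-b,b]$.

\emph{Step 1: the constants.}
They are chosen in the following order.
\begin{itemize}
\item Take $\Delta$ from Lemma~\ref{lem:reserve}, with $\epsilon$ sufficiently small compared with $\epsilon_0$.
\item Take $\theta>0$ sufficiently small in terms of $\cB$, $\Delta$ and $\omega$.
\item Take $b$ with $\|Y-[Y]_b\|_{L^2}\le\theta/4$. Take $b'\ge b$, larger than all possible $|F_a(u)|$, such that $\E(g-[g]_{b'})^2\le\theta^2$ for $g\sim N(0,b^2)$.
\item Take $\kappa\le\omega/2$ from Lemma~\ref{lem:reserve} for the bound $b'$, and let $\nu$ be a sufficiently small constant multiple of $\kappa\theta^3$.
\item Take a finite kernel $W$ with $\|(WX_\psi)(o)-Y\|_{L^2}\le\theta/4$ and $\E\sum_xW(o,x)^2\le\nu/2$.
\item Take $\zeta$ and $\delta$ sufficiently small in terms of all the above.
\end{itemize}

\emph{Step 2: the program.}
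Evaluate the kernel on $(\bG',\xi)$ to obtain a matrix $W'$. Put $M:=\eta^{-1}(A')^\Delta$ and
\[
\Psi(y):=\operatorname{sgn}(\mu)\langle y,My\rangle-\mu_0^{-1}\sum_a\langle F_a,My\rangle^2.
\]
Find a centered Gaussian vector $(x,y)\in\RR^n\times\RR^n$ such that
\begin{equation}\label{eq:sdp}
\begin{gathered}
\E\|x\|^2\le1,\qquad\E\|y\|^2\le C_1,\qquad\max_u\E y_u^2\le b^2,\\
\E\|y-W'x\|^2\le\theta^2,\qquad\E\Psi(y)\ge|\mu|/2.
\end{gathered}
\end{equation}
These are linear constraints on the covariance matrix, so this is a semidefinite program. All our estimates have constant slack, and we ignore numerical precision. If $\|W'\|_{\mathrm F}^2>\nu n$, or if the program is infeasible, return nothing.

\emph{Step 3: a small family.}
If $\|V\|_{\mathrm F}^2\le\nu n$, the set $\{Vx:\|x\|\le\theta^{-1/2}\}$ has Euclidean Gaussian width at most $n\sqrt{\nu/\theta}$. By Sudakov's inequality \cite{Ver}, it has a $\theta$-net for $\|\cdot\|$ of size at most $\exp(C\nu\theta^{-3}n)$.

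By Lemma~\ref{lem:local}(1), $W'$ agrees with the kernel evaluated on $(\bG,\xi)$ outside a set of $\delta'n$ rows, where $\delta'\to0$ as $\delta\to0$. Consider all matrices $V$ with $\|V\|_{\mathrm F}^2\le\nu n$ that are obtained by evaluating the kernel on $(\bG,\xi)$, for some $\xi\in\Xi$, and setting at most $\delta'n$ rows to zero. Let $\cY$ be the union of their nets, clipped at $b'$, together with the vectors $F_a$ for all $\xi\in\Xi$.

This family is determined by $\bG$ and $\Xi$, and our choices give $|\cY|\le e^{\kappa n}$. We may assume $b'\sqrt{\delta'}\le\theta$. Whenever $W'$ passes the Frobenius test, we then have
\begin{equation}\label{eq:net}
\operatorname{dist}([W'x]_{b'},\cY)\le2\theta\qquad\text{for all }\|x\|\le\theta^{-1/2}.
\end{equation}

\emph{Step 4: solutions carry new information.}
Assume that $\xi$ is typical and that the event of Lemma~\ref{lem:reserve} holds for $\cY$. Define
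\[
\Psi_0(y):=\operatorname{sgn}(\mu)\langle m_y,Qm_y\rangle_\pi-\mu_0^{-1}\sum_a\langle f_a,Qm_y\rangle_\pi^2.
\]
Since $|\langle m,Qm\rangle_\pi|\le\mu_0^{-1}\|Qm\|_\pi^2$, we have $\Psi_0(y)\le\mu_0^{-1}\sep(y)^2$. Both $|\Psi(y)|$ and $|\Psi_0(y)|$ are at most $C\Delta^2\|y\|^2$. Lemma~\ref{lem:reserve} and $\|M\|\le\Delta/\eta$ give, for every $y$ within $4\sqrt\theta$ of $\cY$,
\begin{equation}\label{eq:forms}
|\Psi(y)-\Psi_0(y)|\le C(\epsilon+\Delta^2\sqrt\theta+\zeta)(1+\|y\|^2)\le\epsilon_0(1+\|y\|^2).
\end{equation}

We first check feasibility. Put $x^*:=X_\psi$ and $y^*:=[W'x^*]_b$. The entries of $W'x^*$ and the row norms of $W'$ are bounded local functions. Typicality and Lemma~\ref{lem:local}(1) therefore give
\[
\|W'\|_{\mathrm F}^2\le\nu n,\quad\|y^*-W'x^*\|\le\theta,\quad\|y^*\|^2\le C_1,\quad\|m_{y^*}-\varphi\|_\pi\le\theta.
\]
Since $Q\varphi=\mu\varphi$ is orthogonal to $\cF$, we get $\Psi_0(y^*)=|\mu|+O(\theta)$. By \eqref{eq:net}, $y^*$ is within $3\theta$ of $\cY$, so \eqref{eq:forms} gives $\Psi(y^*)\ge\frac34|\mu|$. Multiplying $(x^*,y^*)$ by a standard normal variable gives a solution of \eqref{eq:sdp}.

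Next let $(x,y)$ be any solution. By Markov's inequality, outside an event of probability $3\theta$,
\[
\|x\|\le\theta^{-1/2},\qquad\|y-W'x\|\le\sqrt\theta,\qquad\|y-[y]_{b'}\|\le\sqrt\theta.
\]
Clipping is $1$-Lipschitz, so these bounds and \eqref{eq:net} put $y$ within $4\sqrt\theta$ of $\cY$. On the exceptional event we use Cauchy--Schwarz and $\E\|y\|^4\le3C_1^2$. This gives
\[
\E\Psi_0(y)\ge\frac{|\mu|}2-\frac{|\mu|}{10}-C\Delta^2C_1\sqrt\theta\ge\frac{|\mu|}4.
\]
Consequently,
\begin{equation}\label{eq:sep}
\E\sep(y)^2\ge c_0:=\mu_0|\mu|/4.
\end{equation}

\emph{Step 5: rounding.}
Diagonalize the covariance of $y$ to write $y=\sum_jg_jz_j$. Here the $g_j$ are independent standard normal variables, and the $z_j$ are orthogonal with nonincreasing norms, so $\|z_j\|^2\le C_1/j$. Put $x_j:=\E[g_jx]$. Since $z_j=\E[g_jy]$, Cauchy--Schwarz and \eqref{eq:sdp} give
\[
\|x_j\|\le1,\qquad\|z_j\|_\infty\le b,\qquad\|z_j-W'x_j\|\le\theta.
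\]
By \eqref{eq:net}, each $z_j$ is within $3\theta$ of some $y_j\in\cY$. This holds whether or not $\xi$ is typical.

Let $J$ and $H$ be constants to be chosen below. For each $j\le J$ and $t\in\sqrt\theta\,\mathbb Z\cap[-H,H]$, return the set $\{z_j>t\}$, unless more than $\theta^{1/4}n$ entries of $z_j$ lie within $\sqrt\theta$ of $t$. A returned set differs from $\{y_j>t\}$ in at most $(\theta^{1/4}+9\theta)n$ vertices. Since $|\cY|\le e^{\omega n/2}$, this proves (1) for small $\theta$.

For (2), note that $\sep$ is the norm of a linear map of rank at most $r$ and operator norm at most $\|Q\|$. Hence
\[
\sum_{j>J}\sep(z_j)^2\le r\|Q\|^2C_1/J.
\]
Choose $J$ to make this at most $c_0/2$. By \eqref{eq:sep}, some $j\le J$ has $\sep(z_j)\ge c_1:=\sqrt{c_0/(2J)}$. Clipping at $H$ changes $z_j$ by at most $C_1/H$ in normalized $\ell^1$ norm. We can therefore choose $H$, independently of $\theta$, so that $\sep([z_j]_H)\ge c_1/2$.

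Summing over the grid gives, entrywise,
\[
\sqrt\theta\sum_t\one_{\{z_j>t\}}=[z_j]_H+H+O(\sqrt\theta).
\]
Constant vectors have zero separation because $\cB$ is equitable. Each entry is within $\sqrt\theta$ of at most three grid points, so at most $3\theta^{-1/4}$ levels are discarded. They contribute $O(\theta^{1/4})$ to the sum. There are at most $2H/\sqrt\theta+1$ levels, so for small $\theta$ some returned set has separation at least $c:=c_1/(5H)$. This constant does not depend on $\omega$.
\end{proof}

\subsection{A new hint}

\begin{prop}\label{prop:round}
Let $\cB$ be a hint system that is not terminal. There is $h\in(0,1/2]$ with the following property. Call $\cB'$ a \emph{successor} of $\cB$ if it is obtained by appending $(I,h)$, where $I$ is not a union of classes.

For every $\zeta'>0$ there are $\zeta,\delta>0$ and a polynomial-time procedure that takes a hint vector for $\cB$ and $\delta$-corruptions of $\bG$ and of two reserve matrices. It returns boundedly many pairs, each consisting of a successor and a hint vector for it. For every fixed family $\Xi$ of at most $e^{\zeta n}$ hint vectors:
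\begin{enumerate}
\item Given the uncorrupted matrices and the coins of the procedure, at most $e^{\zeta'n}$ different pairs can be returned as $\xi\in\Xi$ and the corruptions vary.
\item With probability $1-o(1)$, uniformly in $\Xi$, for every $\zeta$-typical $\xi\in\Xi$ and all corruptions, some returned vector is $\zeta'$-typical for its hint system.
\end{enumerate}
\end{prop}
\begin{proof}
Let $c$ be as in Proposition~\ref{prop:set}, and let $A$ be the second reserve matrix. For a fixed set $S$, the counts $N_u:=\sum_{v\in S}A_{uv}$ are independent Poisson variables with means $\lambda(\sigma_u)$, where $\lambda:=\eta Qm_{\one_S}$ takes values in $[0,\eta d_{\max}]$.

Suppose that $\sep(\one_S)\ge c$. Then $|\lambda(i)-\lambda(j)|\ge\eta c$ for some $i\sim j$. Between these two values there is an open interval of length $\eta c/r$ that contains no value of $\lambda$. Let $I$ be the set of labels whose value lies above this interval. It is not a union of classes.

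Let $\phi$ be a smooth function that passes from $0$ to $1$ within the interval, with its first $r$ derivatives bounded in terms of $\eta c/r$. Interpolate $e^t\phi(t)$ at the distinct values of $\lambda$ by the polynomial of least degree, written as $\sum_{k<r}g(k)t^k/k!$. Divided differences are bounded by derivatives, so Newton's formula gives $|g(k)|\le C_*$ for a constant $C_*\ge1$ independent of $S$. Setting $g(k)=0$ for $k\ge r$, we obtain
\[
\E g(N_u)=\one_I(\sigma_u).
\]
Put $h:=1/(2C_*)$.

Take $\kappa$ from Lemma~\ref{lem:local}(2), valid for all successors. Apply Proposition~\ref{prop:set} to the first reserve matrix with $\omega:=\min\{\kappa,\zeta'\}/4$, and decrease $\zeta$ so that $\zeta\le\omega$. Draw independent uniform variables $U_u\in[-1,1]$. Consider each returned set $S$, each successor, and each function $\hat g$ from a fixed $\kappa$-net of $[-1,1]^{\{0,\dots,r-1\}}$ in the supremum norm, extended by zero. For each such triple, append to $\xi$ the signs
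\[
\xi'_u:=\operatorname{sgn}\Bigl(\hat g\Bigl(\sum_{v\in S}A'_{uv}\Bigr)-U_u\Bigr).
\]

Replacing $A'$ by $A$ changes at most $\delta n$ of these signs. The number of possible outputs is thus at most a constant times $|\Xi||\cS|$ times the volume of a Hamming ball of radius $\delta n$. This proves (1) for small $\delta$.

For (2), fix a typical $\xi\in\Xi$ and a set $S\in\cS$ with $\sep(\one_S)\ge c$. Choose $I$ and $g$ as above, and $\hat g$ within $\kappa$ of $hg$. The signs computed from $A$ are independent, with means within $\kappa$ of $h\one_I(\sigma_u)$. If $\delta\le\kappa$, Lemma~\ref{lem:local}(2) shows that the output is $\zeta'$-typical for every corruption of $A$, except with probability $e^{-\kappa n}$. The families $\Xi$ and $\cS$ do not depend on $A$ or on the $U_u$, and $|\Xi||\cS|\le e^{\kappa n/2}$. A union bound and Proposition~\ref{prop:set}(2) finish the proof.
\end{proof}

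\section{Robust recovery}\label{sec:recovery}

It remains to iterate the refinement and run belief propagation locally.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The list.}
Start from the empty hint system and pass to successors until a terminal system is reached. Each successor has more classes than its predecessor. The systems obtained in this way therefore form a finite tree of depth at most $r-1$. This tree does not depend on any precision parameter, because $h$ in Proposition~\ref{prop:round} does not depend on $\zeta'$.

The algorithm starts with the empty hint vector and performs $r-1$ rounds. In each round it uses two new reserve matrices and applies Proposition~\ref{prop:round} to every entry whose system is not terminal. Given a final precision $\zeta_*>0$, choose the precisions of the rounds in reverse order, each no larger than the next. Then choose $\delta$ small enough for all rounds.

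In a given round and for a given system, let $\Xi$ be the set of all hint vectors that the earlier rounds could have produced, under any corruptions. This set is determined by $\bG$, the earlier uncorrupted matrices and the earlier coins. It is therefore independent of the current reserve matrices and coins. Its size is controlled by part (1) of the proposition, so part (2) applies.

By induction, the algorithm ends with a bounded list of terminal systems and hint vectors. For each system, at most $e^{\zeta_*n}$ vectors are possible. With probability $1-o(1)$, for all corruptions, some entry is $\zeta_*$-typical.

By Proposition~\ref{prop:terminal} and martingale convergence, there is $L$ such that, for each of these terminal systems, the most likely root label given the hinted blue ball of radius $L$ is correct with probability at least $\alpha(P)-\varepsilon/4$. For each entry, apply this rule at every vertex of $\bG'$, with an arbitrary output when the ball is not a tree. This gives a labeling $\widehat\sigma$. For the typical entry, Lemma~\ref{lem:local}(1) gives
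\[
\acc(\widehat\sigma)\ge\alpha(P)-\varepsilon/2
\]
once $\zeta_*$ and $\delta$ are small. By the choice of $\gamma$, this proves (1).

\emph{Selecting one entry.}
Suppose that the model is separable. By Proposition~\ref{prop:terminal}, all classes of a terminal system are singletons. The rows of $P$ are distinct, since equal rows $i$ and $j$ would give $\TV(\nu_i^\rho,\nu_j^\rho)\le\rho$.

For an entry of the list, put $\tau_u:=(\widehat\sigma_u,\xi_u)$. Let $N_\tau$ be the empirical joint law of $(\sigma_u,\tau_u)$, viewed as a matrix with $r$ rows. Let $N^*$ be the corresponding joint law on the tree for the hint system of this entry. The hint likelihoods span $\RR^r$, so $N^*$ has rank $r$. Hence the rows of $PN^*$ are distinct.

For a joint law $N$, define a law $\Lambda(N)$ on pairs consisting of a symbol and a vector of counts by
\[
\Lambda(N):=\sum_{i=1}^rN_{i\cdot}\otimes\bigotimes_z\Poi\bigl(\eta(PN)_{iz}\bigr).
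\]
Product Poisson laws with distinct mean vectors are linearly independent, as their generating functions are distinct exponentials. If $\Lambda(N)=\Lambda(N^*)$, each of the $r$ distinct rows of $PN^*$ must therefore be a row of $PN$. Comparing coefficients then shows that $N$ is a row permutation of $N^*$. By continuity and compactness, there is $\theta>0$ such that
\[
\TV(\Lambda(N),\Lambda(N^*))\le5\theta
\]
forces $N$ to be within $\varepsilon/4$ in $\ell^1$ of a row permutation of $N^*$.

Let $A$ be the last reserve matrix. For a fixed $\tau$, the pairs
\[
\Bigl(\tau_u,\ \Bigl(\sum_{v:\tau_v=z}A_{uv}\Bigr)_z\Bigr),\qquad u\in[n],
\]
are independent, and their average law is $\Lambda(N_\tau)$. Truncating the counts and applying Hoeffding's inequality shows that their empirical law is within $\theta$ of $\Lambda(N_\tau)$, except with probability $e^{-c'n}$. The constant $c'$ does not depend on $\tau$, $\zeta_*$ or $\delta$.

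By Lemma~\ref{lem:local}(1), the algorithm can produce at most $e^{c'n/2}$ different vectors $\tau$ if $\zeta_*$ and $\delta$ are small, and this family does not depend on $A$. The estimate therefore holds for all of them with probability $1-o(1)$. Corrupting $A$ changes the empirical law by at most $\delta\le\theta$.

Accept an entry if its observed empirical law is within $3\theta$ of $\Lambda(N^*)$, and return the first accepted labeling. The typical entry is accepted when $\zeta_*$ and $\delta$ are small. Every accepted entry satisfies $\TV(\Lambda(N_\tau),\Lambda(N^*))\le5\theta$, so after a permutation its accuracy is at least $\alpha(P)-\varepsilon/2$. This proves (2).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:symmetric}]
Here $P$ denotes the original matrix again. Under either hypothesis, the limit $\beta$ is unchanged if the labels at depth $k$ are observed through any fixed nontrivial symmetric channel. This is \cite[Theorem~1]{GP} in the first case and the main result of \cite{YP} in the second.

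The model is separable, so $\alpha(P_{\gamma_0})>1/r$ for some $\gamma_0>0$. Let $Z$ be the symmetric channel that reports the correct label with probability $\alpha(P_{\gamma_0})$. For all $\gamma\le\gamma_0$ and $\rho>0$, we can simulate $Z$ from the revealed $P_\gamma$-tree: take the most likely root label, break ties uniformly, and add symmetric noise.

Applying this to all subtrees at depth $k$ shows that $\alpha(P_\gamma)$ is at least the accuracy obtained by observing depth $k$ of the $P_\gamma$-tree through $Z$. For fixed $k$, this accuracy is continuous in $\gamma$. Letting $\gamma\downarrow0$ and then $k\to\infty$ gives $\alpha_*(P)\ge\beta$, and Theorem~\ref{thm:main}(2) applies.
\end{proof}

\end{document}
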